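# Honest inference in proximal mediation analysis with arbitrarily weak proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal mediation analysis identifies the mediation functional from any one of three pairs drawn from four confounding bridge functions. We ask which of the four must be restricted for a confidence interval to be both informative and *honest*, meaning valid uniformly over proxies of arbitrary strength. The outcome is bounded, and a restriction is a known norm bound in a reproducing kernel Hilbert space. We settle all sixteen cases for a binary mediator and outcome, proxies and a covariate in the unit interval, and Sobolev-type spaces.

If both outcome bridges or both treatment bridges are restricted, an honest interval can agree to first order with the Wald interval at every nondegenerate law whose four bridges are unique and obey the bound. If only the hybrid pair is restricted, honest intervals can shrink, but at some of those same laws they must do so arbitrarily slowly. In every other case they cannot shrink, even at ordinary latent class laws.

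Our constructions apply to general sample spaces and need no source condition, bound on ill-posedness or nuisance convergence rate. We also find the minimax length as the proxies weaken.

## 1 Introduction

Proxies of an unmeasured confounder can identify causal effects through the solutions of integral equations, known as confounding bridge functions (Miao et al., 2018; Cui et al., 2024). Dukes et al. (2023) developed this approach for natural direct and indirect effects. Their analysis involves two nested outcome bridges $(h_1,h_0)$ and two nested treatment bridges $(q_1,q_0)$. Their estimator is asymptotically normal when parametric models are correct for the first pair, for the second pair, or for the hybrid pair $(h_1,q_0)$.

That guarantee concerns a fixed law, and an analyst rarely knows how informative the proxies are. In the two simulations of Dukes et al. with a weak proxy, the proximal intervals had average length above 1000. Weak identification is known to invalidate Wald intervals (Gleser & Hwang, 1987; Dufour, 1997). Smucler et al. (2025) showed this for linear functionals of solutions to integral equations. They gave uniformly valid sets when all variables except the outcome are binary, and left the general construction open.

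Existing nonparametric Wald-type theory assumes nuisance convergence rates, source conditions or bounds on ill-posedness (Kallus et al., 2021; Meza & Singh, 2021; Bennett et al., 2022; Ghassami et al., 2022). The weak proxy analysis of Wang et al. (2026) also places conditions on the errors of the estimated bridges. Procedures that are robust to weak identification and efficient under strong identification are available for finite-dimensional moment models (Andrews, 2017).

We determine which restrictions on the bridge functions make honest inference possible. In the setting of Theorem 2.1, the three pairs of Dukes et al. are exactly the minimal sufficient restrictions, but they are not equivalent. Honesty over the two nested pairs, even simultaneously, costs nothing to first order at regular laws. Honesty over the hybrid pair can destroy every rate of convergence. The construction behind the positive result also answers the question of Smucler et al. for bounded outcomes and functionals, given a norm bound on one bridge function. For categorical data no norm bound is needed.

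## 2 Restrictions that permit honest inference

### 2.1 Preliminaries

We observe $n$ independent copies of $O=(Y,A,M,Z,W,X)$. Here $Y\in[0,1]$ is the outcome, $A$ a binary treatment, $M$ a mediator and $X$ a covariate. The variables $Z$ and $W$ are proxies of an unmeasured confounder $U$. The target is $\psi=E[Y\{1,M(0)\}]$. The first two assumptions collect those of Dukes et al. (2023).

**Assumption 1** (Proximal mediation model). Consistency holds, as does positivity of $A$ given $(U,X)$ and of $M$ given $(A,U,X)$. Conditionally on $(U,X)$, for all $a,a^*,m$:

1. $Y(a,m)\perp A$, $\;M(a)\perp A$, $\;Y(a,m)\perp M(a)\mid A=a$, and $Y(a,m)\perp M(a^*)$;
2. $Z\perp Y(a,m)\mid A,M(a)$, $\;Z\perp M(a)\mid A$, and $W\perp\{M(a),A,Z\}$.

**Assumption 2** (Completeness). Each of $Z$ and $W$ is complete for $U$, both given $(A=1,M,X)$ and given $(A=0,X)$. That is, a square-integrable function of $U$ with zero conditional mean given the proxy and these variables vanishes almost surely.

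Completeness is qualitative and allows the proxies to be arbitrarily weak. The bridge functions $h_1(W,M,X)$, $h_0(W,X)$, $q_0(Z,X)$ and $q_1(Z,M,X)$ are square-integrable solutions of

$$E\{A(Y-h_1)\mid Z,M,X\}=0,\tag{1}$$
$$E\{(1-A)(h_1-h_0)\mid Z,X\}=0,\tag{2}$$
$$E\{(1-A)q_0-1\mid W,X\}=0,\tag{3}$$
$$E\{Aq_1-(1-A)q_0\mid W,M,X\}=0.\tag{4}$$

Under Assumptions 1 and 2, Dukes et al. prove the following identification results.

| Pair | Functions | Equations solved | Value of $\psi$ |
|---|---|---|---|
| 1 | $h_1,h_0$ | (1), (2) | $E(h_0)$ |
| 2 (hybrid) | $h_1,q_0$ | (1), (3) | $E\{(1-A)q_0h_1\}$ |
| 3 | $q_1,q_0$ | (3), (4) | $E(Aq_1Y)$ |

Write $h=(h_1,h_0)$, $q=(q_1,q_0)$ and

$$\varphi(h,q)=Aq_1(Y-h_1)+(1-A)q_0(h_1-h_0)+h_0 .$$

Let $P$ denote expectation and $P_k$ the average over the first $k$ observations. By the table and iterated expectations,

$$P\varphi(h,q)=\psi\quad\text{whenever one of the three pairs solves its equations,}\tag{5}$$

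whatever the other two square-integrable functions are. At a solution of all four equations, $\varphi-\psi$ is the influence function of Dukes et al. They show that it is efficient under uniqueness and surjectivity conditions.

**Assumption 3** (Function spaces). Each of the four functions is assigned a separable reproducing kernel Hilbert space of functions of its arguments. The kernel is measurable and bounded by one, and the space is dense in $L_2$ of every probability law.

Fix a radius $B\ge1$, finite unless stated otherwise. A function is *in its ball* if it lies in its space and has norm at most $B$. We use two families of models, both consisting of laws that satisfy Assumptions 1 and 2:

- $\mathcal M_j$, for $j=1,2,3$: pair $j$ has a solution in the balls. The other two bridges need not exist.
- $\mathcal M(S)$, for $S\subseteq\{h_1,h_0,q_1,q_0\}$: equations (1)–(4) have a solution whose members listed in $S$ are in their balls.

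Thus $\mathcal M(S)\subseteq\mathcal M_j$ if $S$ contains pair $j$.

Fix $0<\alpha<1/2$. Confidence sets are *honest* over a model if the limit inferior of their worst-case coverage over that model is at least $1-\alpha$.

A law in $\mathcal M_1\cap\mathcal M_3$ is *regular* if all solutions of (1)–(4) in the balls give the same random variable $\varphi_*=\varphi(h,q)$ almost surely, with $\sigma^2=\operatorname{var}(\varphi_*)>0$ and $0<\psi<1$. Uniqueness of the bridges implies the first requirement. An interval is *Wald-equivalent* at such a law if its endpoints are

$$P_n\varphi_*\pm z_{\alpha/2}\,\sigma n^{-1/2}+o_p(n^{-1/2}),$$

where $z_\beta$ is the upper $\beta$ quantile of the standard normal law.

### 2.2 The three regimes

The impossibility results need a sufficiently rich sample space. We use the following one.

**Assumption 4** (Setting for the lower bounds). The variables $X,Z,W$ take values in $[0,1]$, and $M,Y$ in $\{0,1\}$. Each space contains all functions that are infinitely differentiable in their $[0,1]$-valued arguments. The radius $B$ exceeds the norm of the constant 2 in each space.

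Sobolev spaces of order greater than half the dimension, suitably normalised, meet these conditions and Assumption 3.

Call a law an *ordinary latent class law* if:

- $X$ is constant and $U$ takes finitely many values;
- the density factorises as $f(u)f(a,m,y\mid u)f(z\mid a,u)f(w\mid u)$, with the first two factors positive;
- the proxies have Lebesgue densities that are bounded above and away from zero;
- each of the families $\{f(w\mid u)\}_u$, $\{f(z\mid 0,u)\}_u$ and $\{f(z\mid 1,u)\}_u$ is linearly independent;
- mediation occurs in some class $u_*$, in that $f(M=1\mid a,u_*)$ varies with $a$ and $E(Y\mid A=1,m,u_*)$ varies with $m$.

**Theorem 2.1.** *Suppose that Assumptions 3 and 4 hold.*

*(Part 1) Let $S$ contain $\{h_1,h_0\}$ or $\{q_1,q_0\}$. There is an interval, honest over $\mathcal M(S)$, whose length tends to zero at every law of the model and which is Wald-equivalent at every regular law. There is also an honest interval with expected length $O(n^{-1/2})$ uniformly over $\mathcal M_1\cap\mathcal M_3$.*

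*(Part 2) Let $S=\{h_1,q_0\}$. There is an honest interval whose length tends to zero at every law of $\mathcal M(S)$. However, for every sequence $\delta_n\to0$ there is a single regular law at which all sets $C_n$ honest over $\mathcal M(S)$ satisfy*
$$\liminf_n\Pr(\operatorname{diam}C_n\ge\delta_n)\ge1-2\alpha .$$
*The four bridge functions of this law are unique and constant.*

*(Part 3) Let $S$ contain none of the three pairs. Take any ordinary latent class law at which the bridges in $S$ can be chosen with norm less than $B$. There is $\Delta>0$ such that, at this law, all sets $C_n$ honest over $\mathcal M(S)$ satisfy*
$$\liminf_n\Pr(\operatorname{diam}C_n\ge\Delta)\ge1-2\alpha .$$

The three parts cover seven, one and eight choices of $S$. All proofs are in the Appendix.

Part 3 holds however strong the proxies are at the true law. The data cannot exclude a further confounder that the proxies barely register, and such a confounder can move $\psi$ while inflating only the unrestricted bridges. In particular, restricting $(h_0,q_1)$ does not suffice, although either function determines $\psi$ once it is known.

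Part 2 is a consequence of nesting. If $q$ is correct, errors in $h$ leave $P\varphi$ unchanged, and conversely. If instead $(q_1,h_0)$ are correct, errors $d_h$ in $h_1$ and $d_q$ in $q_0$ leave the bias $E\{(1-A)d_qd_h\}$. Equations (1) and (3) can hold almost exactly while this bias is far from zero. This does not contradict the triple robustness theorem of Dukes et al., which is pointwise and parametric.

## 3 Inference under weak proxies

### 3.1 Multiply robust confidence sets

In this section the sample spaces are general. Assumption 4 is used only in Theorem 3.2.

Give $h$ and $q$ their direct sum norms, and put

$$|h|=(1+\|h\|^2)^{1/2},\qquad J(h,q)=(1,h)\otimes(1,q),$$

so that $\|J(h,q)\|=|h|\,|q|$. By the reproducing property,

$$\varphi(h,q)=\langle\Xi(O),J(h,q)\rangle,\qquad\|\Xi(O)\|^2\le3,\tag{6}$$

for a random element $\Xi$ of the Hilbert tensor product. The bound holds because, for either value of $A$, $\varphi$ has three terms that occupy orthogonal blocks of norm at most one.

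For $0<\gamma<1$, let $\epsilon_n=\{24\log(2/\gamma)/n\}^{1/2}$. Define $C_j$ as the set of $t\in[0,1]$ for which some value of pair $j$ in the balls satisfies

$$|P_n\varphi(h,q)-t|\le\epsilon_n|h|\,|q|\tag{7}$$

for *all* values of the other two functions in their spaces. This is a projection set in the tradition of Anderson & Rubin (1949). It adapts the kernel bounds of Feng et al. (2021) for off-policy evaluation.

Write $r_j=\sup_{t\in C_j}|t-\psi|$, with $r_j=0$ if $C_j$ is empty.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold.*

*(Part 1) For every $n$ and every law in $\mathcal M_j$, $\Pr(\psi\in C_j)\ge1-\gamma$. Here $B=\infty$ is allowed.*

*(Part 2) If $\epsilon_n\to0$, then $r_j\to0$ almost surely for $j=1,2,3$.*

*(Part 3) If (1)–(4) have a solution with all four norms at most $R$, where $R\ge B$, then*
$$E(r_j)\le6BR\,\epsilon_n\qquad(j=1,3).$$
*If, in addition, (2) has a solution $h_0$ of norm at most $R$ for every $h_1$ in its ball, then $E(r_2)\le6R^2\epsilon_n$.*

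The union $C_1\cup C_2\cup C_3$ is therefore triply robust in finite samples. Theorem 2.1 shows that the additional condition for $r_2$ cannot simply be dropped.

The procedure does not use $R$. The norm of the outcome bridges grows as $W$ weakens, and that of the treatment bridges grows as $Z$ weakens. The next result shows that the product of the two is the right measure of difficulty.

**Theorem 3.2.** *Under Assumptions 3 and 4 there are constants $B_0,c>0$, depending only on the kernels and $\alpha$, with the following property. Let $R\ge B\ge B_0$, and consider the laws satisfying Assumptions 1 and 2 whose outcome bridges have norm at most $B$ and whose treatment bridges have norm at most $R$. Any set with coverage at least $1-\alpha$ at all these laws has, at one of them, expected diameter at least*
$$c\min(1,BRn^{-1/2}).$$

With $\gamma=\alpha$, the set $C_1\cup C_3$ thus attains the minimax length, up to a constant, simultaneously for all $R\ge B$. Each proxy enters two nested equations, but its weakness enters the rate only once.

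### 3.2 Recovering the Wald interval

The sets $C_j$ pay for uniformity over all test functions. We remove this cost by adding a test that uses a learned test function. We describe it for pair 1. For pair 3, exchange $h$ and $q$.

For $Q=P$ or $P_k$, put

$$e_Q(h)=\sup_{\|q\|\le1}\big|Q\{\varphi(h,q)-\varphi(h,0)\}\big|,$$

and define the preliminary region

$$\hat H_k=\{h\text{ in the balls}:e_{P_k}(h)\le k^{-1/3}|h|\}.$$

Define $\hat Q_k$ symmetrically. Choose $\hat q_k\in\hat Q_k$, measurably, to minimise within $1/k$ the oscillation

$$\operatorname{osc}_k(q)=\sup_{h,h'\in\hat H_k}P_k\{\varphi(h,q)-\varphi(h',q)\}.\tag{8}$$

Take $\hat q_k=0$ if either region is empty. Criterion (8) is what removes the need for nuisance rates: it makes the bias $o_p(k^{-1/2})$ however slowly the regions shrink.

Let $n\ge4$, $k_0=\lceil n^{3/4}\rceil$ and $k_{l+1}=\min(2k_l,n)$, stopping at $n$. Block $l$ consists of observations $k_l+1,\dots,k_{l+1}$. It has size $n_l$, and we put $N=\sum_ln_l=n-k_0$.

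Let $\hat\sigma_l^2(h)$ be the variance of $\varphi(h,\hat q_{k_l})$ under $P_{k_l}$, and define

$$T(h,t)=N^{-1/2}\sum_l\sum_{i\in\text{block }l}\frac{\varphi(h,\hat q_{k_l})(O_i)-t}{\hat\sigma_l(h)} .$$

Call $h$ *degenerate* if $\hat\sigma_l(h)\le|h|\,|\hat q_{k_l}|/\log n$ for some $l$.

For $\gamma<\alpha$, let $D_1$ be the set of $t$ for which some $h\in\bigcap_l\hat H_{k_l}$ is degenerate or satisfies $|T(h,t)|\le z_{(\alpha-\gamma)/2}$. Define $D_3$ symmetrically. The final interval $I_n$ is the convex hull of

$$(C_1\cap D_1)\cup(C_3\cap D_3).$$

The ingredients have precedents. Testing within a preliminary region follows Chaudhuri & Zivot (2011) and Andrews (2017). Standardising by past data follows Luedtke & van der Laan (2016). Minimising a worst-case bias is in the spirit of Donoho (1994) and, for proxies, Kallus et al. (2021).

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold.*

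*(Part 1) There is a universal constant $K$ such that, for all $B\le\infty$, all $n\ge4$ and all laws in $\mathcal M_1\cup\mathcal M_3$,*
$$\Pr(\psi\in I_n)\ge1-\alpha-Kn^{-1/13}.$$

*(Part 2) If $B<\infty$ and $\gamma=\gamma_n\to0$, then $I_n$ is Wald-equivalent at every regular law.*

*(Part 3) If $Z,W,M,X$ take finitely many values, $B=\infty$ and $\gamma_n\to0$, then $I_n$ is Wald-equivalent at every regular law at which (1)–(4) have exactly one solution.*

Since $I_n$ lies in the convex hull of $C_1\cup C_3$, it inherits the length bounds of Theorem 3.1 when $B<\infty$. One interval is therefore honest, Wald-equivalent, and minimax up to the factor $\{\log(2/\gamma_n)\}^{1/2}$, which may diverge as slowly as desired.

### 3.3 Other functionals

The proof of Theorem 3.3 uses only the representation (6), the identity (5) for pairs 1 and 3, and the density of the spaces. It applies to any estimating function with these properties, after replacing $[0,1]$ by the range of the parameter and adjusting constants to the bound on $\Xi$.

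**Example 1** (Natural direct and indirect effects). Append to $h$ and $q$ the two bridges for $E\{Y(a)\}$ of Cui et al. (2024), under their identifying conditions. The difference of the two estimating functions again has the form (6).

**Example 2** (A single integral equation). Take $\varphi=\ell(O;h)+q(Z,X)\{Y-h(W,X)\}$, where $Y$ is bounded and $\ell(O;\cdot)$ is linear with uniformly bounded norm. This covers the bounded functionals in the class of Smucler et al. (2025), including the proximal average treatment effect.

## 4 Discussion

The three identification formulas of proximal mediation analysis behave differently once coverage must be uniform over proxy strength. One can protect against a wrong choice between the two nested pairs without first-order loss at regular laws. Protection through the hybrid pair needs a further assumption, such as the one in Part 3 of Theorem 3.1, if a rate is to be guaranteed.

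The results have limits. Outside the categorical case the radius $B$ must be supplied, and Theorem 2.1 with $S=\emptyset$ shows that some such input is unavoidable. Theorem 3.2 is a minimax statement and does not give optimality at each irregular law. The coverage error in Theorem 3.3 has not been optimised, and we have not studied computation or performance at moderate sample sizes. A classification for longer chains of bridges, such as those of Bai et al. (2026), remains open.

## Appendix

### Auxiliary results

**Concentration.** The average of $k$ independent centred Hilbert-valued variables of norm at most $D$ has norm above $t$ with probability at most $2\exp\{-kt^2/(2D^2)\}$ (Pinelis, 1994). Put $\xi_k=\|(P_k-P)\Xi\|$. Then

$$\Pr(\xi_k>t)\le2e^{-kt^2/24},\qquad E(\xi_k^2)\le3/k,\qquad|(P_k-P)\varphi(h,q)|\le\xi_k|h|\,|q|.\tag{9}$$

Let $G_k$ be the event that $\xi_k$ and $\|(P_k-P)(\Xi\otimes\Xi)\|$ are both at most $k^{-1/3}$. Its complement has probability at most $4\exp(-k^{1/3}/72)$. Hence $G=\bigcap_lG_{k_l}$ has probability $1-O(1/n)$, with a universal constant. On $G_k$, for all $h$ and $q$,

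$$|\operatorname{var}_{P_k}\varphi(h,q)-\operatorname{var}_P\varphi(h,q)|\le(1+2\sqrt3)\,k^{-1/3}|h|^2|q|^2.\tag{10}$$

**Weak limits.** If $h^k\to h$ and $q^k\to q$ weakly, then $J(h^k,q^k)\to J(h,q)$ weakly, since the sequence is bounded and converges against simple tensors. By (6) and bounded convergence, $\varphi(h^k,q^k)\to\varphi(h,q)$ in $L_2(P)$.

Also, suppose $P\varphi$ does not depend on the two functions outside a given pair. Then that pair solves its equations, by the density in Assumption 3.

The next lemma is the standard local complexity bound for kernel classes (Mendelson, 2002).

**Lemma A.1.** *For $D<\infty$, let*
$$\omega(\rho)=\sup_kE\sup\big\{k^{1/2}|\langle(P_k-P)\Xi,v\rangle|:\|v\|\le D,\ \operatorname{var}\langle\Xi,v\rangle\le\rho^2\big\}.$$
*Then $\omega(\rho)\to0$ as $\rho\to0$.*

*Proof.* Work in an eigenbasis of the covariance of $\Xi$. The eigenvalues $\lambda_i$ sum to at most 3. Every admissible $v$ satisfies $\sum_i(\lambda_i+\rho^2)v_i^2\le\rho^2(1+D^2)$. The Cauchy–Schwarz inequality gives

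$$\omega(\rho)^2\le\rho^2(1+D^2)\sum_i\frac{\lambda_i}{\lambda_i+\rho^2}\le(1+D^2)\sum_i\min(\lambda_i,\rho^2),$$

which tends to zero by dominated convergence. ∎

**Two-point bound.** Suppose $C$ has coverage at least $1-\alpha'$ under two laws with targets $\psi,\psi'$ and observed data laws $P,P'$. By the union bound,

$$\Pr\nolimits_P(\operatorname{diam}C\ge|\psi-\psi'|)\ge1-2\alpha'-\operatorname{TV}(P^n,P'^n).\tag{11}$$

**Latent equations.** Every law constructed below is generated by structural equations with independent errors. The pair $(U,X)$ may affect all other variables, and the remaining arrows are among $A\to Z$, $A\to M$ and $(A,M,W)\to Y$. Assumption 1 then holds. Put

$$\mu_m=E(Y\mid A=1,M=m,U,X),\qquad g_m=f(M=m\mid A=0,U,X),\qquad\eta=\sum_mg_m\mu_m,$$
$$\pi_m=f(A=1,M=m\mid U,X),\qquad p=f(A=0\mid U,X).$$

The mediation formula gives $\psi=E(\eta)$. By iterated expectations, (1)–(4) follow from

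$$\begin{aligned}E\{h_1(W,m,X)\mid U,X\}&=\mu_m,&E(h_0\mid U,X)&=\eta,\\E\{q_1(Z,m,X)\mid A=1,U,X\}&=g_m/\pi_m,&E(q_0\mid A=0,U,X)&=1/p.\end{aligned}\tag{12}$$

The converse holds under Assumption 2, as shown by Dukes et al. (2023). If $U$ is finite in a stratum of $X$, linear independence of the conditional laws of each proxy gives both completeness and solvability of (12) there.

### Proof of Theorem 3.1

*Part 1.* By (9), $\xi_n\le\epsilon_n$ with probability at least $1-\gamma$. On that event, (5) and (9) show that the true pair satisfies (7) with $t=\psi$.

*Part 2.* By (9) and the Borel–Cantelli lemma, $\xi_n\to0$ almost surely. Fix such a sample path, and take $t_n\in C_j$ along any subsequence. Pass to a further subsequence along which $t_n\to t$ and the associated pairs converge weakly in the balls.

Holding the other two functions fixed and taking limits in (7) gives $P\varphi=t$ at the limiting pair. This holds for every value of the other two functions, so the limiting pair solves its equations. By (5), $t=\psi$.

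*Part 3.* Let $(h^*,q^*)$ be the given solution. For $t\in C_1$ with associated $h$, take $q=q^*$ in (7). By (5) and (9),

$$|t-\psi|\le(\epsilon_n+\xi_n)|h|\,|q^*|\le3BR(\epsilon_n+\xi_n).$$

Since $E(\xi_n)\le\epsilon_n$, the bound follows. The case $j=3$ is symmetric.

For $t\in C_2$ with associated $(h_1,q_0)$, take $q_1=q_1^*$, and let $h_0$ be a solution of (2) for this $h_1$ with norm at most $R$. Then $P\varphi$ does not depend on $q_0$. Replacing $q_0$ by $q_0^*$ shows that it equals $\psi$. The same argument applies with $|h|\,|q|\le3R^2$. ∎

### Proof of Theorem 3.2

Let $X$ be constant, $M$ an independent fair coin, and $U$ uniform on $\{-1,1\}$. Give each proxy two values, coded $\pm1$, and put $Y^*=2Y-1$.

Let $\Pr(A=1\mid U)=(1-U/2)/2$ and $\tilde U=U-E(U\mid A)$. Then $E(U\mid A)=1/2-A$ and $\operatorname{var}(U\mid A)=3/4$.

For $s_Z,s_W\in(0,1/8]$ and $\lambda\in[1,2]$, let $Z$ be independent of $(W,Y)$ given $(U,A)$, with

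$$E(Z\mid U,A)=s_Z\tilde U/\lambda,\qquad E(W\mid U,A)=s_WU,$$
$$E(Y^*\mid U,A)=\lambda\tilde U/8,\qquad E(WY^*\mid U,A)=0.$$

These moments define positive probabilities. Both proxies are complete, and $\psi=1/2+\lambda/32$.

The right sides of (12) are affine in $U$ and bounded by 4. There are thus solutions affine in $W$ or $Z$, with norms at most $K_0/s_W$ and $K_0/s_Z$ respectively, where $K_0$ depends only on the kernels. Take $s_W=K_0/B$, $s_Z=K_0/R$ and $B_0=8K_0$.

Given $A$, the density of $(Z,W,Y^*)$ with respect to the uniform law is

$$1+s_W(\tfrac12-A)W+\frac{3s_Z}{32}ZY^*+\frac{3s_Zs_W}{4\lambda}ZW\ \ge\ \tfrac12 .$$

The chi-squared divergence between the observed laws at $\lambda=1$ and $\lambda=1+d$ is therefore at most $2(s_Zs_Wd)^2$. By Pinsker's inequality, the total variation distance between the samples is at most $n^{1/2}s_Zs_Wd$.

Take $d=\min\{1,(1-2\alpha)/(2n^{1/2}s_Zs_W)\}$. By (11), the diameter is at least $d/32$ with probability at least $(1-2\alpha)/2$. ∎

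### Proof of Theorem 3.3

*Part 1.* By symmetry, take a law in $\mathcal M_1$, with solution $h^*$. In view of Theorem 3.1, it suffices to show that $\Pr(\psi\notin D_1)\le\alpha-\gamma+Kn^{-1/13}$. We may assume $n$ is large, by increasing $K$.

From (6),

$$|e_{P_k}(h)-e_P(h)|\le\xi_k|h|.\tag{13}$$

Since $e_P(h^*)=0$, we have $h^*\in\bigcap_l\hat H_{k_l}$ on $G$.

Let $F_l$ be the event that $G_{k_l}$ holds and $\hat\sigma_l(h^*)>|h^*|\,|\hat q_{k_l}|/\log n$. It depends only on the data before block $l$. For $i$ in block $l$, set

$$V_i=\frac{\varphi(h^*,\hat q_{k_l})(O_i)-\psi}{\hat\sigma_l(h^*)}\quad\text{on }F_l,$$

and let $V_i$ be an independent random sign otherwise. By (5), the $V_i$ are martingale differences, however poor $\hat q_{k_l}$ is. By (6) and (10),

$$|V_i|\le2\sqrt3\log n,\qquad|E(V_i^2\mid\text{past})-1|\le5n^{-1/4}\log^2n .$$

Let $T'=N^{-1/2}\sum_iV_i$, and let $\mathcal N$ be standard normal. Replace the $V_i$ one at a time, last to first, by independent standard normal variables, and expand to third order. For every $f$ with three bounded derivatives this gives

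$$|Ef(T')-Ef(\mathcal N)|\le K\big\{\|f''\|_\infty n^{-1/4}\log^2n+\|f'''\|_\infty n^{-1/2}\log^3n\big\}.$$

Put $\zeta=z_{(\alpha-\gamma)/2}$ and $u=n^{-1/13}$. Choose $f$ between the indicators of $\{|x|>\zeta\}$ and $\{|x|>\zeta-u\}$, with $j$th derivative $O(u^{-j})$. We obtain

$$\Pr(|T'|>\zeta)\le\alpha-\gamma+Kn^{-1/13}.$$

If $G$ holds and $\psi\notin D_1$, then $h^*$ is not degenerate. Every $F_l$ then holds, and $|T'|=|T(h^*,\psi)|>\zeta$. This proves Part 1.

*Parts 2 and 3.* Fix a solution $(h^*,q^*)$ in the balls.

*Step 1: the regions shrink.* Define the decreasing deterministic sets

$$H_k=\{h\text{ in the balls}:e_P(h)\le2k^{-1/3}|h|\},$$

and define $Q_k$ symmetrically. By (13), on $G_k$ we have $h^*\in\hat H_k\subseteq H_k$ and $q^*\in\hat Q_k\subseteq Q_k$. We claim that $H_k$ and $Q_k$ are bounded for large $k$, and that

$$\rho_k=\sup_{h\in H_k,\,q\in Q_k}\|\varphi(h,q)-\varphi_*\|_{L_2(P)}\to0.\tag{14}$$

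In Part 2, boundedness is given. Any sequence $(h^k,q^k)\in H_k\times Q_k$ has a weakly convergent subsequence, whose limit lies in the balls and solves (1)–(4). Along that subsequence $\varphi(h^k,q^k)\to\varphi_*$ in $L_2(P)$, by regularity. This proves (14).

In Part 3, uniqueness and finite dimension give $e_P(h)\ge c\|h-h^*\|$ for some $c>0$. So $H_k$ shrinks to $h^*$ in norm, and likewise $Q_k$ shrinks to $q^*$. The claim follows.

*Step 2: the bias is negligible.* Put

$$a_k=\sup_{h\in H_k,\,q\in Q_k}\big|(P_k-P)\{\varphi(h,q)-\varphi(h^*,q)\}\big|.$$

By (14) and Lemma A.1, $k^{1/2}E(a_k)\le\omega(2\rho_k)\to0$.

Work on $G_k$. Since $P\varphi(h,q^*)=\psi$ for all $h$, we have $\operatorname{osc}_k(q^*)\le2a_k$. Hence $\operatorname{osc}_k(\hat q_k)\le2a_k+1/k$. Since also $P\varphi(h^*,\hat q_k)=\psi$,

$$\sup_{h\in\hat H_k}|P\varphi(h,\hat q_k)-\psi|\le\operatorname{osc}_k(\hat q_k)+a_k\le3a_k+1/k.\tag{15}$$

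*Step 3: expansion of the statistic.* Work on $G$, and let $h$ range over the nonempty set $\bigcap_l\hat H_{k_l}$. By (10) and (14), $|\hat\sigma_l(h)-\sigma|$ is bounded, uniformly in $l$ and $h$, by a deterministic sequence tending to zero. In particular, no such $h$ is degenerate when $n$ is large.

Let $\mathbb G_l=n_l^{-1/2}\sum_{i\in\text{block }l}\{\Xi(O_i)-P\Xi\}$ and

$$v_l(h)=\frac{J(h,\hat q_{k_l})}{\hat\sigma_l(h)}-\frac{J(h^*,q^*)}{\sigma}.$$

Then

$$T(h,\psi)=\frac1{\sigma N^{1/2}}\sum_{i>k_0}\{\varphi_*(O_i)-\psi\}+\sum_l\Big(\frac{n_l}N\Big)^{1/2}\langle\mathbb G_l,v_l(h)\rangle+\sum_l\frac{n_l\{P\varphi(h,\hat q_{k_l})-\psi\}}{N^{1/2}\hat\sigma_l(h)} .$$

The blocks satisfy $n_l\le k_l$, $\sum_lk_l^{1/2}\le4n^{1/2}$ and $N/n\to1$.

The vectors $v_l(h)$ are bounded, and $\operatorname{var}\langle\Xi,v_l(h)\rangle$ is uniformly bounded by a deterministic null sequence. Lemma A.1 therefore makes the second sum $o_p(1)$, uniformly in $h$. By (15), the third sum is bounded in absolute value by a constant times

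$$\sum_l(k_l/N)^{1/2}\big(3k_l^{1/2}a_{k_l}+k_l^{-1/2}\big),$$

whose expectation tends to zero. As $k_0=o(n)$, it follows that

$$T(h,\psi)=n^{1/2}(P_n\varphi_*-\psi)/\sigma+o_p(1)\quad\text{uniformly in }h.$$

The statistic $T(h,t)$ is affine in $t$, with slope $-n^{1/2}\{1+o(1)\}/\sigma$ uniformly in $h$. Also $z_{(\alpha-\gamma_n)/2}\to z_{\alpha/2}$. Thus $D_1$ is a nonempty union of intervals whose endpoints are, uniformly, within $o_p(n^{-1/2})$ of the Wald endpoints.

*Step 4: the intersection with $C_1$ has no effect.* Take $h=h^*$ in (7) and use $|h^*|\,|q|\ge1$. This shows that $C_1$ contains every $t\in[0,1]$ with $|t-\psi|\le\epsilon_n-\xi_n$.

Since $\gamma_n\to0$, we have $n^{1/2}(\epsilon_n-\xi_n)\to\infty$ in probability. As $0<\psi<1$, it follows that $D_1\subseteq C_1$ with probability tending to one. The same arguments apply to pair 3, which completes the proof. ∎

### Proof of Theorem 2.1

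For the first claim of Part 1, use $I_n$ with $\gamma_n=\alpha/\log n$. For the second, use the convex hull of $C_1\cup C_3$ with $\gamma=\alpha$. For the first claim of Part 2, use the convex hull of $C_2$ with $\gamma=\alpha$. Theorems 3.1 and 3.3 give the stated properties.

The two impossibility claims remain. In each case we construct causal laws that are observationally equivalent without completeness, and then restore completeness by a small perturbation. Canay et al. (2013) use the closeness of complete and incomplete laws in the opposite direction.

*Part 2, Step 1: one stratum.* Let $U$, $Z$ and $W$ each have four values, coded by pairs of signs. Write $U=(U_1,U_2)$ and $U_3=U_1U_2$, and likewise for the proxies. A law on four such points is specified by the means of the three signs. Put $M^*=2M-1$ and $Y^*=2Y-1$.

For $a,c,\tau\in[0,1/8]$, let $U$ be uniform and set

$$\begin{aligned}
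\Pr(A=0\mid U)&=(1+aU_1)/2,\\
E\{(W_1,W_2,W_3)\mid U\}&=(\tau U_1,\ U_2/2,\ \tau U_3),\\
E\{(Z_1,Z_2,Z_3)\mid U,A=0\}&=\big(U_1/\{2(1+aU_1)\},\ \tau U_2,\ \tau U_3\big),\\
E\{(Z_1,Z_2,Z_3)\mid U,A=1\}&=\tau(U_1,U_2,U_3),\\
E(M^*\mid U,A)&=\{U_3+(2A-1)aU_2\}/2,\\
E(Y^*\mid U,A,M,W)&=cAM^*(U_2-W_2/2).
\end{aligned}$$

All probabilities are positive. For $\tau>0$, the three conditional means of each proxy, together with the constant, span all functions of $U$. The $4\times4$ proxy matrices are therefore invertible. Hence Assumption 2 holds, and the four bridges exist and are unique.

Here $\mu_M=1/2+3cM^*U_2/8$. Substitution in (12) and in $\psi=E(\eta)$ gives

$$h_1=\tfrac12+\tfrac34cM^*W_2,\qquad q_0=2-4aZ_1,\qquad\psi=\tfrac12-\tfrac3{16}ac.\tag{16}$$

None of these depends on $\tau$. When $a=c=0$, the bridges are $h_1=h_0=1/2$ and $q_1=q_0=2$.

*Step 2: at $\tau=0$ the observed law does not depend on $(a,c)$.* That law is determined by the expectations of products of the observed signs within each arm. At $\tau=0$, a product has mean zero unless its $W$ factor is $1$ or $W_2$, and its $Z$ factor is $1$ or, in the control arm, $Z_1$.

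First consider products without $Y^*$. For either arm $a'$,

$$\Pr(A=a'\mid U)=\frac{1\pm aU_1}2,\qquad E\{I(A=a')M^*\mid U\}=\frac{(1-a^2)U_3}4,\tag{17}$$

while

$$E\{(1-A)Z_1\mid U\}=\frac{U_1}4,\qquad E\{(1-A)Z_1M^*\mid U\}=\frac{U_2-aU_3}8.$$

The relevant moments are the means of these functions multiplied by $1$ or by $E(W_2\mid U)=U_2/2$. None depends on $a$.

Next consider products with $Y^*$. We have

$$E(Y^*W_2\mid U,A,M)=0,\qquad E(Y^*\mid U,A,M)=\tfrac34cAM^*U_2.$$

Both functions in (17) are orthogonal to $U_2$, so all these moments vanish.

Cell probabilities are polynomials in $\tau$ with bounded coefficients. The observed laws at $(a,c,\tau)$ and $(0,0,\tau)$ are consequently within $K\tau$ in total variation, for a universal $K$.

*Step 3: countably many strata.* Place the four values of each proxy at four points of $[0,1]$. Let $X=2^{-l}$ with probability $2^{-l}$, for $l\ge1$.

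Extend the nonconstant terms of $h_1$ and $q_0$ in (16) smoothly in the proxies. Multiply them by a smooth function of $x$ that is one at $2^{-l}$ and zero at the other support points. The constants $1/2$ and $2$ have norm less than $B$. We can therefore choose $a_l,c_l\in(0,1/8]$, independently of $\tau$, so that the resulting $h_1$ and $q_0$ are in their balls. Put $\Delta_l=3\cdot2^{-l}a_lc_l/16$.

Choose integers $3\le N_1<N_2<\cdots$ such that $\delta_n\le\Delta_l$ for all $n\ge N_l$, and put $\tau_l=N_{l+1}^{-2}$. Let $P$ have parameters $(0,0,\tau_l)$ in stratum $l$. Its bridges are unique and constant, with $\psi=1/2$ and $\sigma^2=1/2$. Hence $P$ is regular.

For $N_l\le n<N_{l+1}$, let $P'$ agree with $P$ except in stratum $l$, where it has parameters $(a_l,c_l,\tau_l)$. Then $P'\in\mathcal M(\{h_1,q_0\})$, and the two targets differ by $\Delta_l\ge\delta_n$. Moreover,

$$\operatorname{TV}(P^n,P'^n)\le Kn\tau_l\le K/n.$$

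Inequality (11) proves Part 2.

*Part 3, Step 1: splitting a class.* A set containing none of the three pairs is contained in $\{h_0,q_0\}$, $\{h_1,q_1\}$ or $\{h_0,q_1\}$.

Split the class $u_*$ into two halves $u_\pm$ of equal mass. For now they retain the proxy laws of $u_*$, and also its law of $Y$ given $(A=0,M)$. We choose their remaining parameters so that:

1. the two laws of $(A,M,Y)$ average to that of $u_*$;
2. for each bridge in $S$, the right side of (12) is the same at $u_+$ and $u_-$, and is arbitrarily close to its value at $u_*$;
3. $(\eta^++\eta^-)/2\ne\eta$.

Unmarked symbols below refer to $u_*$. Let $v=(v_0,v_1)=(-1,1)$.

*Case $\{h_0,q_0\}$.* Keep $p$ and $\pi$. Choose $d=(d_0,d_1)$ with $v\cdot d=1$ and $g\cdot d=-v\cdot\mu$. For small $e>0$, set

$$g^\pm=g\pm ev,\qquad\mu^\pm=\mu\pm ed.$$

Property 1 is immediate. Since $\eta^+=\eta^-=\eta+e^2$, properties 2 and 3 also hold.

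*Cases $\{h_1,q_1\}$ and $\{h_0,q_1\}$.* Put $L(g)=\pi_1/g_1-\pi_0/g_0$. This is nonzero because $A$ affects $M$ in class $u_*$. For small $t$ with the sign of $L(g)$, set

$$g'=g+tv,\qquad e=\{pt/L(g')\}^{1/2},$$
$$g^\pm=g'\pm ev,\qquad\pi_m^\pm=\pi_mg_m^\pm/g_m',\qquad p^\pm=p\mp eL(g').$$

Then $p^\pm+\pi_0^\pm+\pi_1^\pm=1$, and the $\pi^\pm$ average to $\pi$. Also

$$\tfrac12(p^+g^++p^-g^-)=pg'-e^2L(g')v=pg.$$

The average law of $(A,M)$ is therefore unchanged. The target of $q_1$ equals $g_m'/\pi_m$ in both halves.

For $\{h_1,q_1\}$, keep $\mu^\pm=\mu$. For $\{h_0,q_1\}$, take $\mu_m^\pm=\mu_mg_m'/g_m^\pm$, which gives $\eta^+=\eta^-$. In either case the $\pi_m^\pm\mu_m^\pm$ average to $\pi_m\mu_m$, and

$$\tfrac12(\eta^++\eta^-)=g'\cdot\mu=\eta+t(\mu_1-\mu_0)\ne\eta.$$

All parameters tend to their original values as $t\to0$. They are thus valid probabilities for small $t$, and properties 1–3 hold.

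*Step 2: keeping the restricted bridges in their balls.* For the original classes, each left side of (12) is a linear map from a Hilbert space to a finite-dimensional space. It is onto, by linear independence of the proxy densities and Assumption 3. It therefore has a continuous right inverse.

The original bridges in $S$ have norm less than $B$. By property 2, for a sufficiently small split they can be corrected to solve (12) for the split law while remaining in their balls. Fix such a split. It leaves the observed law unchanged and moves $\psi$ by some amount $\Delta>0$.

*Step 3: restoring completeness.* Choose a nonzero bounded function $b$ on $[0,1]$ that is orthogonal in $L_2[0,1]$ to the following finitely many functions: the constant, all the original proxy densities, and the corrected bridges in $S$ at each value of $m$. Set

$$f(w\mid u_\pm)=f(w\mid u_*)\pm\tau b(w),\qquad f(z\mid a,u_\pm)=f(z\mid a,u_*)\pm\tau b(z).$$

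For small $\tau>0$ these are densities, and each enlarged family is linearly independent. Assumption 2 therefore holds and all four bridges exist. By orthogonality, the corrected bridges in $S$ still solve (12).

The resulting law belongs to $\mathcal M(S)$. Its target differs from the original by $\Delta$, while its observed law is within $O(\tau)$ of the original in total variation. Taking $\tau=n^{-2}$ in (11) proves Part 3. ∎
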